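\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A subsampled proximal method for large-scale machine learning\\ with arbitrary smooth losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

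\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that minimizes a regularized sum of $n$ smooth convex losses of linear predictors in dimension $d$ to accuracy $\epsilon$ in $\tO(d(n+\sqrt{\kappa d})\log\frac1\epsilon)$ FLOPS, where $\kappa$ is the finite-sum condition number. The regularizer may be any convex function with an efficient proximal map. Bounds of this form were known for least squares, for losses of nearly constant curvature, and for self-concordant objectives with a bounded initial gap. Our bound needs none of these conditions, and it improves the $\tO(d(n+\sqrt{\kappa n})\log\frac1\epsilon)$ cost of accelerated variance reduction. The dimension under the square root can also be replaced by an effective dimension. The main idea is a momentum rule that damps the iterates at every dyadic time scale, so that a typical data point has to be revisited only polylogarithmically often.
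\end{abstract}

\section{Introduction}

The subject of this paper is the cost of solving
\begin{equation}\label{eq:main}
\min_{w\in\R^d}\ F(w)=f(w)+R(w),\qquad f(w)=\sum_{i=1}^n f_i(x_i\tp w).
\end{equation}
Each loss $f_i:\R\to\R$ is convex with an $L_i$-Lipschitz derivative, where $L_i>0$ and $x_i\neq0$. The regularizer $R$ is closed, proper and convex, and need not be smooth. We assume that $F$ attains its minimum $F^*$ and that, for some $\mu>0$,
\begin{equation}\label{eq:growth}
F(w)-F^*\ge\tfrac\mu2\dist(w,\argmin F)^2\quad\text{for all }w.
\end{equation}
This holds whenever $f$ or $R$ is $\mu$-strongly convex. Put $H=\sum_iL_ix_ix_i\tp$. The condition number is $\kappa=\max\{1,\tr(H)/\mu\}$. We write $d_\mu$ for any known bound on the effective dimension with
\[
\max\{1,\tr(H(H+\mu I)^{-1})\}\le d_\mu\le\min\{n,d\}.
\]
The choice $d_\mu=\min\{n,d\}$ is always valid. The notation $\tO$ hides powers of $\log(2nd\kappa)$.

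Accelerated variance-reduced methods solve strongly convex instances of \eqref{eq:main} in $\tO(d(n+\sqrt{\kappa n})\log\frac1\epsilon)$ FLOPS \citep{katyusha}. \citet{liu17} lowered $\sqrt{\kappa n}$ to $\sqrt{\kappa d}$ with a subsampled proximal Newton method. They assume that $f$ is self-concordant and that $n>d^{\omega-1}$, where $\omega$ is the matrix multiplication exponent. Their proof also bounds the number of damped Newton steps by a multiple of the initial gap $\Delta_0$ and counts this number as a constant. With that dependence displayed, their bound for dense data is
\[
\tO\big(d(n+\sqrt{\kappa d})(\Delta_0+\log\tfrac1\epsilon)\big).
\]
The extra term matters. For $\ell_2$-regularized logistic regression, the usual rescaling to a self-concordant function \citep{disco} turns a constant gap into a gap of order $\kappa$. For losses with $1/M\le f_i''\le M$ and $R=0$, \citet{akklns} obtained a $\sqrt{\kappa d}$ bound with factors polynomial in $M$. They left open whether the dependence on $M$ can be improved and the class of problems enlarged.

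We prove that every problem \eqref{eq:main} satisfying \eqref{eq:growth} can be solved in
\[
\tO\big(d(n+\sqrt{\kappa d_\mu})\log\tfrac{\Delta_0}{\epsilon}\big)
\]
FLOPS, up to a logarithmic factor for the failure probability (Theorem~\ref{th:final}). We need no self-concordance, no lower bound on the curvature of the losses, no relation between $n$ and $d$, and no fast matrix multiplication. To our knowledge, this is the first $\sqrt{\kappa d}$ bound for general smooth losses. For dense data it gives nearly linear time whenever $\kappa\le n^2/d$, whereas the variance reduction bound does so only for $\kappa=\tO(n)$.

Section~\ref{sec:method} describes the algorithm, and Section~\ref{sec:related} reviews earlier work and the results we quote. Section~\ref{sec:analysis} contains the analysis and Section~\ref{sec:examples} gives examples. The supporting statements are proved in the appendices.

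\section{A subsampled proximal method with dyadic momentum}\label{sec:method}

We count operations in exact real arithmetic. Elementary functions and uniform, Gaussian or Poisson draws have unit cost. One evaluation of $f_i$, $f_i'$, $R$, or the proximal map of a positive multiple of $R$ costs $\cO(d)$.

The method has two loops. The outer loop, given in Section~\ref{sec:outer}, replaces the losses by self-concordant models around the current point. This produces a subproblem
\begin{equation}\label{eq:sub}
\min_w\ \Phi(w)=\sum_{i=1}^n\phi_i(x_i\tp w)+\psi(w),
\end{equation}
and reducing the gap of $\Phi$ by a constant factor reduces the gap of $F$ by a constant factor. The subproblem has the following properties, with $G=\tO(n)$.

\begin{assumption}\label{ass}
Each $\phi_i$ is self-concordant (Definition~\ref{def:sc}) with $\phi_i''\le\bar L_i$, and $\psi$ is closed and $\bar\mu$-strongly convex. Evaluating $\phi_i'$, $\phi_i''$ or a proximal map of $\psi$ costs $\tO(d)$. With $\bar H=2\sum_i\bar L_ix_ix_i\tp$, we are given numbers
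\[
\Lambda\ge\max\{\bar\mu,\tr\bar H\},\quad
\bar d\ge\max\{1,\tr(\bar H(\bar H+\bar\mu I)^{-1})\},\quad
G\ge\max\{800n,\Phi(0)-\Phi^*\}.
\]
\end{assumption}

In statements about \eqref{eq:sub}, $\tO$ hides powers of $\log(2nd\Lambda/\bar\mu)$.

The inner loop is Algorithm~\ref{alg}. For a positive integer $\ell$, set
\begin{equation}\label{eq:params}
T=2^{\ell-1},\qquad K=\frac{T}{1600\ell},\qquad\theta=\frac1{12\ell},\qquad C=c_0\ell^4\log(4nT),
\end{equation}
where $c_0$ is a large absolute constant. We take the least $\ell$ for which $K^2\ge48\ell\Lambda/\bar\mu$. Then $\ell=\cO(\log(2\Lambda/\bar\mu))$ and $T=\cO(\ell^{3/2}\sqrt{\Lambda/\bar\mu})$.

The iterations $1\le t\le T$ are arranged in a tree rooted at $0$. Let $2^{j(t)}$ be the largest power of two dividing $t$. Define the parent, the neighbors and the ancestors of $t$ by
\[
\pi(t)=t-2^{j(t)},\qquad\cN(t)=\{t-2^k:0\le k\le j(t)\},\qquad\cA(t)=\{t\}\cup\cA(\pi(t)),
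\]
with $\cA(0)=\emptyset$. Finally, let $\lambda_t=\Lambda/4^{j(t)}$ and $\zeta(y)=y-\log(1+y)$.

\begin{algorithm}[tb]
\caption{Inner loop for subproblem \eqref{eq:sub}}\label{alg}
\begin{algorithmic}[1]
\STATE $w_0=v_0=0$;\ \ $\phi_{0,i}=\phi_i$;\ \ $h_{0,i}=\phi_i''(0)$;\ \ $g_{-1}=g_0=\sum_i\phi_i'(0)x_i$.
\FOR{$t=1,\dots,T$, writing $\pi=\pi(t)$,}
\STATE $v_t=\argmin_v\ \langle2g_{t-1}-g_{t-2},v\rangle+\psi(v)+\frac{K\bar\mu}2\sum_{s\in\cN(t)}\|v-v_s\|^2$.
\STATE $w_t=\big(v_t+K\sum_{s\in\cN(t)}w_s\big)/(1+K|\cN(t)|)$.
\STATE Find $Q_t=\{i:\rho_{t,i}\ge\theta\}$, where $\rho_{t,i}=\sqrt{h_{\pi,i}}\,|x_i\tp(w_t-w_\pi)|$. Put $U_t=\bigcup_{\pi<s\le t}Q_s$.
\STATE Let $A_t$ have rows $a_i=\sqrt{h_{\pi,i}}\,x_i$ for $i\notin U_t$ and $a_i=0$ for $i\in U_t$. Put $V_t=\textsc{Scores}(A_t,\lambda_t)$.
\STATE Put each $i\notin U_t$ in $S_t$ independently with probability $p_i=\min\{1,C(\rho_{t,i}^2+\|V_t\tp a_i\|^2)\}$.
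\STATE $g_t=g_\pi+\sum_{i\in U_t}y_{t,i}x_i+\sum_{i\in S_t}y_{t,i}x_i/p_i$, where $y_{t,i}=\phi_{\pi,i}'(x_i\tp w_t)-\phi_{\pi,i}'(x_i\tp w_\pi)$.
\STATE $\phi_{t,i}(z)=\phi_{\pi,i}(z)+\zeta(\theta\sqrt{h_{\pi,i}}\,|z-x_i\tp w_t|)$ for $i\notin U_t$, and $\phi_{t,i}=\phi_{\pi,i}$ for $i\in U_t$.
\STATE $h_{t,i}=\phi_{t,i}''(x_i\tp w_t)$ for $i\in Q_t$, and $h_{t,i}=h_{\pi,i}$ for $i\notin Q_t$.
\ENDFOR
\STATE Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

The steps play the following roles.
\begin{enumerate}
\item Lines 3 and 4 are an accelerated proximal step in which iterate $t$ is tied to one earlier iterate per time scale. The analysis then controls the Bregman divergences across all dyadic intervals at once. As a result, the sets $Q_t$ of rows whose curvature may have changed have expected total size $\tO(G)$.
\item Lines 5 to 8 estimate the change of the gradient since the parent iterate. Rows that have moved are treated exactly, and the others are subsampled. The routine \textsc{Scores} estimates ridge leverage scores of the approximate Hessian $A_t\tp A_t$. Iterations with small $j(t)$ are frequent, but they use a large ridge $\lambda_t$ and are therefore cheap.
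\item The sampling error made at time $t$ is inherited by all descendants of $t$. The curvature of the losses may vanish in the meantime, so it cannot be relied on to absorb this error. Line 9 adds a small penalty that does absorb it and that is inherited by the same descendants.
\item No iteration passes over all the data. The sets $Q_t$ and $S_t$ come from a sketching data structure, and the functions $\phi_{t,i}$ are stored implicitly.
\end{enumerate}

\section{Related work}\label{sec:related}

\subsection{First-order methods}

Variance reduction \citep{svrg} needs $\cO((n+\kappa)\log\frac1\epsilon)$ component gradients, and acceleration lowers $\kappa$ to $\sqrt{\kappa n}$ \citep{catalyst,appa,katyusha}. The matching oracle lower bound of \citet{ws16} uses a dimension much larger than $n$, so it does not conflict with our result.

If $\cN(t)$ is replaced by $\{t-1\}$, lines 3 and 4 reduce to the known form of acceleration that combines gradient extrapolation with averaging \citep{lanzhou,wang18,cutkosky}. Coupling to an earlier snapshot appears in Katyusha. Convexity inequalities between iterates at several lags underlie the Zames--Falb analysis of \citet{lessard}. Nested and tree-structured gradient estimators were used by \citet{snvrg} and \citet{asi}. What we add is the dyadic coupling, the penalty of line 9, and their use to bound the number of row accesses.

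\subsection{Newton-type methods}

The closest results are LiSSA \citep{lissa} and the two discussed in the introduction \citep{liu17,akklns}. The idea of combining leverage scores with an accelerated stochastic solver comes from these works. Other global guarantees depend on a quantity that measures the variation of the Hessian, such as a generalized self-concordance constant, a stability radius or a quadratic regularity ratio \citep{marteau,ball,promise}. \citet{jlls} sparsify generalized linear models under growth conditions on the losses. Our outer loop is a form of iterative refinement, as in their work and in \citet{akps}.

Interior point methods avoid polynomial dependence on $\kappa$ at the price of a larger dependence on the dimensions. Given barriers for the losses, they take $n^{\omega+o(1)}$ time for the current value of $\omega$ \citep{lsz,jlsz} or $\tO(nd+d^6\sqrt n)$ time \citep{lptwy}. Faster algorithms exist for linear programs, at $\tO(nd+d^{2.5})$ \citep{bll}, and for rows with two nonzero entries \citep{jlsz}. These methods do not handle a regularizer given only by its proximal map. We borrow three devices from this literature \citep{blss,bll}: locating changed rows by sketches, sampling by step size together with leverage score, and hiding a sketch from an adaptive caller by exact rejection sampling.

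\subsection{Ridge leverage score subsampling}

For a matrix $A$ with rows $a_i\in\R^d$ and for $\lambda>0$, let
\[
\sigma_i(\lambda)=a_i\tp(A\tp A+\lambda I)^{-1}a_i,\qquad d_\lambda(A)=\sum_i\sigma_i(\lambda)\le\|A\|_F^2/\lambda.
\]
We use the following standard consequence of the matrix Chernoff bound.

\begin{theorem}[\citealp{tropp,cohen}]\label{th:lev}
There is an absolute constant $c$ with the following property. Form $\tilde A$ by keeping each row independently with probability $p_i\ge\min\{1,c\,\sigma_i(\lambda)\log(2d/\delta)\}$ and scaling it by $p_i^{-1/2}$. Then, with probability at least $1-\delta$,
\[
\tfrac12(A\tp A+\lambda I)\preceq\tilde A\tp\tilde A+\lambda I\preceq\tfrac32(A\tp A+\lambda I).
\]
\end{theorem}

We compute the scores by repeatedly halving $\lambda$, following \citet{lmp}, \citet{kapralov} and \citet{akklns}.

\subsection{Accelerated variance reduction}

The next result is used only to solve subsampled linear systems.

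\begin{theorem}[\citealp{katyusha}]\label{th:kat}
Let $P$ be the sum of a $\lambda$-strongly convex function and an average of $b$ convex $L$-smooth functions. From a point with gap at most $\epsilon_0$, Katyusha finds $z$ with $\E P(z)-P^*\le\epsilon\le\epsilon_0/2$ using $\cO((b+\sqrt{bL/\lambda})\log(\epsilon_0/\epsilon))$ component gradients and proximal steps.
\end{theorem}

\section{Convergence analysis}\label{sec:analysis}

\subsection{Preliminaries on self-concordant functions}

Write $D_\phi(z',z)=\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle$ for the Bregman divergence.

\begin{definition}\label{def:sc}
A $C^2$ function $\phi:\R\to\R$ is self-concordant if $\phi''>0$ and $(\phi'')^{-1/2}$ is $1$-Lipschitz.
\end{definition}

Equivalently, $\phi''$ is positive and locally Lipschitz, and $|\phi'''|\le2(\phi'')^{3/2}$ almost everywhere. Hence the class is closed under sums. It contains $z\mapsto\zeta(\alpha|z-z_0|)$ for $\alpha>0$, whose second derivative is $(1/\alpha+|z-z_0|)^{-2}$. With $\rho=\sqrt{\phi''(z)}\,|z'-z|$, we have:
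\begin{itemize}
\item Curvature bounds, the upper one for $\rho<1$:
\begin{equation}\label{eq:curv}
(1+\rho)^{-2}\le\phi''(z')/\phi''(z)\le(1-\rho)^{-2}.
\end{equation}
\item Divergence bounds, obtained by integrating the lower bound in \eqref{eq:curv}:
\begin{equation}\label{eq:div}
D_\phi(z',z)\ge\zeta(\rho),\qquad D_\phi(z,z')\ge\int_0^\rho\frac{y\,dy}{(1+y)^2}\ge\tfrac18\min\{1,\rho^2\}.
\end{equation}
\item Scalar bounds, for $y\ge0$ and $0\le\alpha\le\frac12$:
\begin{equation}\label{eq:zeta}
\zeta(\alpha y)\le\alpha\zeta(y),\qquad\zeta(y)\le y\le2\zeta(y)+1,\qquad\alpha y\le\zeta(y)+\alpha^2.
\end{equation}
The last holds because $\sup_{y\ge0}(\alpha y-\zeta(y))=-\alpha-\log(1-\alpha)\le\alpha^2$.
\end{itemize}

Every smooth convex loss has a self-concordant model in the following sense.

\begin{proposition}\label{pr:smooth}
Let $g:\R\to\R$ be convex with an $L$-Lipschitz derivative and $g(0)=g'(0)=0$. Let $\tau>0$, and let $J\ge3$ be an integer. From $2J$ values of $g'$ one can construct a function $\chi$ with $\chi(0)=0$ and $\chi''\le2JL$ such that either $\chi\equiv0$ or $\chi/\tau$ is self-concordant, and
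\[
4g(z/4)-3J^2\tau\le\chi(z)\le g(z)+3J^2\tau\qquad\text{for }|z|\le2^J\sqrt{\tau/L}.
\]
The construction, and each evaluation of $\chi'$ or $\chi''$, takes $\cO(J)$ operations.
\end{proposition}

\subsection{Outer loop analysis}\label{sec:outer}

Suppose that $F(\hat w)-F^*\le\Delta$. Let $J\ge3$ be the least integer with $4^J\ge960n\kappa J^2$, so that $J=\cO(\log(2n\kappa))$, and put $\tau=\Delta/(24nJ^2)$. Let $\chi_i$ be the model given by Proposition~\ref{pr:smooth} for $z\mapsto D_{f_i}(x_i\tp\hat w+z,x_i\tp\hat w)$. The subproblem \eqref{eq:sub} is defined by
\begin{equation}\label{eq:model}
\phi_i=\frac{\chi_i}\tau,\qquad
\psi(w)=\frac1\tau\Big(\nabla f(\hat w)\tp w+R(\hat w+w)-R(\hat w)+\frac\mu8\|w\|^2\Big),
\end{equation}
where terms with $\chi_i\equiv0$ are omitted.

\begin{theorem}\label{th:outer}
The subproblem \eqref{eq:model} satisfies Assumption~\ref{ass} with
\[
\bar\mu=\mu/(4\tau),\qquad\Lambda=16J\kappa\bar\mu,\qquad\bar d=16Jd_\mu,\qquad G=120nJ^2.
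\]
If $\Phi(w)-\Phi^*\le G/40$, then $F(\hat w+w/4)-F^*\le\frac{29}{32}\Delta$.
\end{theorem}

One outer iteration forms \eqref{eq:model} and runs Algorithm~\ref{alg} several times independently. Among $\hat w$ and the points $\hat w+\bar w/4$, it keeps the one with the least value of $F$. It then replaces $\Delta$ by $\frac{29}{32}\Delta$.

\subsection{Inner loop analysis}

We first describe how rows are accessed. In the next two lemmas, $\tO$ also hides powers of $\log(1/\delta')$ and of $\log q$ or $\log(2\Lambda/\lambda)$, respectively.

\begin{lemma}\label{le:sampler}
There is a data structure for rows $a_i=\sqrt{h_i}\,x_i$, $h_i\ge0$, that is built in $\tO(nd)$ operations and changes one weight $h_i$ in $\tO(d)$ operations. It accepts queries $\textsc{Sample}(V)$ with $V\in\R^{d\times k}$. Suppose an adaptive caller makes at most $q$ queries, each with $k\le q$. Then the structure can be coupled with an \emph{exact sampler} so that their answers and costs all agree with probability at least $1-\delta'$. Conditionally on the caller's history, the exact sampler returns each $i$ independently with probability $p_i=\min\{1,\|V\tp a_i\|^2\}$, at expected cost $\tO(kd(1+\sum_ip_i))$.
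\end{lemma}

\begin{lemma}\label{le:scores}
Suppose the exact sampler holds a matrix $A$ with $\|A\|_F^2\le\Lambda$, and let $\lambda=2^{-k}\Lambda$ for an integer $k\ge0$. There is a routine $\textsc{Scores}(A,\lambda)$ that makes $k$ queries with $\tO(1)$ columns and succeeds with probability at least $1-\delta'$. On success it returns a matrix $V$ with $\tO(1)$ columns such that
\[
\sigma_i(\lambda)\le\|V\tp a_i\|^2\le27\sigma_i(\lambda)\quad\text{for all }i.
\]
Its expected cost, counted only on the event of success, is $\tO\big(d\sqrt{(1+d_\lambda(A))\Lambda/\lambda}\big)$.
\end{lemma}

Algorithm~\ref{alg} uses Lemma~\ref{le:sampler} with $\delta'=1/30$ and Lemma~\ref{le:scores} with $\delta'=1/(30T)$. In line 5 the sampler holds the weights $h_{\pi,i}$. The answer to $\textsc{Sample}((w_t-w_\pi)/\theta)$ then contains $Q_t$, and we test its members directly. Next we set the weights on $U_t$ to zero, so that the sampler holds $A_t$. Line 7 is the query $\textsc{Sample}(\sqrt C\,[w_t-w_\pi,\ V_t])$.

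Let $\varphi_t(w)=\sum_i\phi_{t,i}(x_i\tp w)$, and let $D_t$ be its Bregman divergence. The penalty added at time $t$ and the divergence from the parent are
\[
\Omega_t=\varphi_t-\varphi_{\pi(t)},\qquad\cD_t=D_{\pi(t)}(w_{\pi(t)},w_t).
\]
The function $\Omega_t$ is convex and nonnegative, and it vanishes at $w_t$ together with its gradient. The next lemma holds for any sequence of points $w_t$.

\begin{lemma}\label{le:weights}
For all $t$ and $i$, with $t\ge1$ and $\pi=\pi(t)$ in (b)--(e):
\begin{enumerate}
\item[(a)] $\phi_{t,i}$ is self-concordant, $\phi_{t,i}''\le2\bar L_i$, $h_{t,i}\le2\bar L_i$, and $\frac12h_{t,i}\le\phi_{t,i}''(x_i\tp w_t)\le2h_{t,i}$;
\item[(b)] $|y_{t,i}|\le2\sqrt{h_{\pi,i}}\,\rho_{t,i}$ if $i\notin Q_t$;
\item[(c)] $\sum_i\min\{1,\rho_{t,i}^2\}\le16\cD_t$;
\item[(d)] $\Omega_t(w)\le\frac14D_t(w,w_t)$ for all $w$;
\item[(e)] $\Omega_t(w)\le\theta(3D_s(w,w_s)+2n)$ for all $w$ and all $s$ with $\pi<s\le t$.
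\end{enumerate}
In particular, $\varphi_t$ is $\Lambda$-smooth and $A_t\tp A_t\preceq\bar H$.
\end{lemma}

To describe the sampling error, put
\[
M_t=A_t\tp A_t+\lambda_tI,\qquad
q_t=M_t^{-1}\Big(\sum_{i\in S_t}\frac{y_{t,i}}{p_i}x_i-\sum_{i\notin U_t}y_{t,i}x_i\Big),\qquad
\beta_t=\frac{q_t\tp M_tq_t}{\theta^2}.
\]
We analyze an \emph{idealized run}, which differs from the actual run in three ways:
\begin{enumerate}
\item it uses the exact sampler;
\item if \textsc{Scores} fails, it takes $V_t=M_t^{-1/2}$;
\item if $\|A_tq_t\|_\infty>\theta/2$, it subtracts $A_t\tp A_tq_t$ from $g_t$.
\end{enumerate}
Set $e_t=0$ if the third correction is made at time $t$, and $e_t=A_t\tp A_tq_t$ otherwise. In both cases set $\tilde e_t=\lambda_tq_t$. Let $\E_t$ denote expectation conditional on the history just before $S_t$ is drawn.

\begin{lemma}\label{le:error}
In the idealized run, the third correction is made at time $t$ with probability at most $1/(30T)$. The variables $v_t,w_t,g_t,q_t,\beta_t,\cD_t$ are bounded, and
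\begin{gather}
g_t=\nabla\varphi_t(w_t)+\sum_{r\in\cA(t)}(e_r+\tilde e_r),\label{eq:g}\\
|\langle e_t,w-w_t\rangle|\le\Omega_t(w)+\beta_t\quad\text{for all }w,\label{eq:absorb}\\
\|\tilde e_t\|^2\le\lambda_t\theta^2\beta_t,\qquad\|e_t\|^2+\|\tilde e_t\|^2\le\Lambda\beta_t,\label{eq:norms}\\
\E_t\tilde e_t=0,\qquad\E_t\beta_t\le\frac{64}{C\theta^2}\cD_t.\label{eq:moments}
\end{gather}
\end{lemma}

The next theorem is the core of the analysis. Its first bound gives convergence, and its second bound pays for the row accesses.

\begin{theorem}\label{th:energy}
Under Assumption~\ref{ass}, the idealized run satisfies
\[
\E\,\Phi(\bar w)-\Phi^*\le\frac G{400},\qquad\E\sum_{t=1}^T\cD_t\le32\ell G.
\]
\end{theorem}

\begin{theorem}\label{th:inner}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} can be given a budget of $\tO\big(d(G+\sqrt{\bar d\Lambda/\bar\mu})\big)$ operations such that, with probability at least $1/2$, it finishes within the budget and $\Phi(\bar w)-\Phi^*\le G/40$.
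\end{theorem}

Here the gap $G$ is added to the cost, whereas in a damped Newton method it multiplies the cost. This is why we can afford a model whose gap is $\tO(n)$. Combining the two loops gives our main result.

\begin{theorem}\label{th:final}
Consider problem \eqref{eq:main} under \eqref{eq:growth}. Suppose we are given the $L_i$, $\mu$, $d_\mu$, a starting point, and an upper bound $\Delta_0$ on its gap. Let $0<\epsilon<\Delta_0$, $0<\delta\le\frac12$ and $N=\lceil11\log(\Delta_0/\epsilon)\rceil$. With probability at least $1-\delta$, the method returns a point $w$ with $F(w)-F^*\le\epsilon$. It uses
\[
\tO\Big(d\big(n+\sqrt{\kappa d_\mu}\big)\,N\log\frac N\delta\Big)
\]
FLOPS, where $\tO$ hides only a fixed power of $\log(2nd\kappa)$.
\end{theorem}

\begin{proof}
Perform $N$ outer iterations, each with $\lceil\log_2(N/\delta)\rceil$ runs of Algorithm~\ref{alg}. Abandon any run that exceeds its budget. Forming \eqref{eq:model} costs $\tO(nd)$. With the parameters of Theorem~\ref{th:outer}, the budget in Theorem~\ref{th:inner} is $\tO(d(n+\sqrt{\kappa d_\mu}))$. This gives the stated cost.

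Suppose that $F(\hat w)-F^*\le\Delta$ at the start of an outer iteration. By Theorems~\ref{th:outer} and~\ref{th:inner}, the same holds at its end, for the updated $\hat w$ and $\Delta$, except with probability $\delta/N$. By a union bound, with probability at least $1-\delta$ the final gap is at most $(29/32)^N\Delta_0\le\epsilon$.
\end{proof}

\section{Examples}\label{sec:examples}

Our comparisons are theoretical, and we report no experiments. In this section $\|x_i\|\le1$, the labels are $b_i=\pm1$, and $\tO$ hides all logarithms.

\paragraph{$\ell_1$-regularized logistic regression.}
Let $F(w)=\frac1n\sum_i\log(1+e^{-b_ix_i\tp w})+\gamma\|w\|_1$, the test problem of \citet{liu17}, and suppose that a minimizer has norm at most $B$. Add $\frac{\epsilon}{2B^2}\|w\|^2$ to the regularizer and solve to accuracy $\epsilon/2$. Since $\tr H\le\frac14$, Theorem~\ref{th:final} gives an $\epsilon$-suboptimal point in $\tO(d(n+B\sqrt{d/\epsilon}))$ FLOPS. The accelerated variance reduction bound is $\tO(d(n+B\sqrt{n/\epsilon}))$.

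\paragraph{Support vector machines.}
Let $F(w)=\frac1n\sum_i(1-b_ix_i\tp w)_++\frac\mu2\|w\|^2$. The Moreau envelope of the hinge loss with parameter $\epsilon$ is $\frac1\epsilon$-smooth and lies below the hinge loss by at most $\epsilon/2$. Solving the smoothed problem to accuracy $\epsilon/2$ costs $\tO(d(n+\sqrt{d/(\mu\epsilon)}))$ FLOPS, in place of $\tO(d(n+\sqrt{n/(\mu\epsilon)}))$.

\paragraph{A sample regime.}
For $n=d^{4/3}$ and $\kappa=d^{5/3}$, our bound is $\tO(d^{7/3})$, which is nearly linear in the size of a dense input. The variance reduction bound is $\tO(d^{5/2})$. Each interior point bound for dense data in Section~\ref{sec:related} is at least $d^{5/2}$, whatever the value of $\omega$.

\section{Summary and discussion}

The cost $\tO(d(n+\sqrt{\kappa d})\log\frac1\epsilon)$ is attainable globally, for all smooth convex losses of linear predictors and all regularizers with an efficient proximal map. The Hessian need not be stable along the iterates. It is enough that the total number of changes of row curvature is nearly linear, and dyadic momentum enforces this.

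The result has two limitations. First, our sketches are dense, so the first term of the bound is $nd$. In their more restricted settings, \citet{liu17} and \citet{akklns} replace this term by the number of nonzero entries of the data, and we do not know whether that is possible here. Second, our constants and logarithmic factors are large, and we make no claim about practical performance.

\appendix

\section{Proof of Proposition \ref{pr:smooth}}

We first approximate $g'$ on the positive half-line by a sum of ramps. Let $b_{-1}=0$ and $b_j=2^j\sqrt{\tau/L}$ for $0\le j\le J$. For $0\le j<J$ put $\alpha_j=g'(b_j)-g'(b_{j-1})\in[0,Lb_j]$, and define $r_j$ by
\[
r_j(0)=0,\qquad r_j'(z)=\alpha_j\min\{1,(z-b_j)_+/b_j\}.
\]
The sum $r=\sum_jr_j$ vanishes on $(-\infty,b_0]$. For $0\le k<J$ and $z\in[b_k,b_{k+1}]$, it satisfies $g'(b_{k-1})\le r'(z)\le g'(b_k)$. Hence $r'\le g'$ on $[0,b_J]$, and $r'(z)\ge g'(z/4)$ on $[b_1,b_J]$. Since $\int_0^{b_1}g'(z/4)\,dz\le Lb_1^2/8=\tau/2$, we get
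\begin{equation}\label{eq:ramp}
4g(z/4)-\tau/2\le r(z)\le g(z)\qquad(0\le z\le b_J).
\end{equation}

Next we smooth each ramp with $\alpha_j>0$. Write $\alpha=\alpha_j$ and $b=b_j$, and put $s=\max\{\sqrt{\tau b/\alpha},\,2\tau/\alpha\}$. Let $I$ be the closed interval with center $3b/2$ and half-length $(b/2-s)_+$. Define $\chi_j$ by
\[
\chi_j''(z)=\frac{\tau}{(s+\dist(z,I))^2},\qquad\chi_j'(3b/2)=\alpha/2,\qquad\chi_j(0)=0.
\]
Then $\chi_j/\tau$ is self-concordant and $\chi_j''\le\tau/s^2\le\alpha/b\le L$. In particular $s\ge b_0$.

If $\alpha b\ge4\tau$, then $s^2=\tau b/\alpha$ and $I=[b+s,2b-s]$. Otherwise $s=2\tau/\alpha$ and $I=\{3b/2\}$. In both cases $\chi_j'=r_j'$ on $I$, and the common value at the left endpoint of $I$ is $\tau/s$. At distance $y$ to the left of $I$ we therefore have
\[
\chi_j'=\frac\tau{s+y},\qquad
0\le r_j'=\Big(\frac\tau s-\frac{\alpha y}b\Big)_+\le\Big(\frac\tau s-\frac{\tau y}{s^2}\Big)_+\le\frac\tau{s+y}.
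\]
The difference $\chi_j'-r_j'$ is odd about $3b/2$. So its positive and negative parts each have integral at most $\tau\log(1+|z|/s)$ between $0$ and $z$. For $|z|\le b_J$ this gives
\[
|\chi_j(z)-r_j(z)|\le\tau\log(1+2^J)\le J\tau.
\]

Apply the same construction to $z\mapsto g(-z)$ and reflect the resulting pieces. Let $\chi$ be the sum of all the pieces, of which there are at most $2J$. By \eqref{eq:ramp} and its reflection, the two claimed inequalities hold with additive error $2J^2\tau+\tau/2\le3J^2\tau$. Each $\chi_j'$ is an explicit rational function on each of at most three intervals, which gives the evaluation cost. \qed

\section{Proof of Theorem \ref{th:outer}}

The function $\psi$ is $\mu/(4\tau)$-strongly convex, and its proximal maps reduce to those of $R$. We may take $\bar L_i=2JL_i/\tau$, so $\bar H/\bar\mu\preceq16JH/\mu$. This justifies the values of $\Lambda$ and $\bar d$. Also $G=5\Delta/\tau\ge800n$, because $J\ge3$.

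Let $\Psi=\tau\Phi$, so that $\Psi(0)=0$, and consider the ball $\|w\|^2\le40\Delta/\mu$. On this ball,
\[
L_i(x_i\tp w)^2/\tau\le40\kappa\Delta/\tau=960n\kappa J^2\le4^J.
\]
Thus Proposition~\ref{pr:smooth} applies to every term, with total additive error $3nJ^2\tau=\Delta/8$. Convexity gives $R(\hat w+w)-R(\hat w)\ge4(R(\hat w+w/4)-R(\hat w))$. Hence, on the ball,
\begin{equation}\label{eq:sandwich}
4\big(F(\hat w+\tfrac w4)-F(\hat w)\big)-\tfrac\Delta8\ \le\ \Psi(w)-\tfrac\mu8\|w\|^2\ \le\ F(\hat w+w)-F(\hat w)+\tfrac\Delta8.
\end{equation}
The lower bound shows that $\Psi\ge-5\Delta$ on the ball and $\Psi\ge7\Delta/8$ on its boundary. By convexity and $\Psi(0)=0$, we also have $\Psi\ge7\Delta/8$ outside the ball. Therefore $\Phi(0)-\Phi^*\le G$.

Let $\Delta'=F(\hat w)-F^*$, and let $\hat w+u$ be the minimizer of $F$ nearest to $\hat w$. By \eqref{eq:growth}, $\frac\mu2\|u\|^2\le\Delta'$. So $u$ is in the ball, and $\Psi(u)\le-\frac34\Delta'+\frac18\Delta$.

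If $\Phi(w)-\Phi^*\le G/40$, then $\Psi(w)\le\min\Psi+\Delta/8\le\Delta/8$, so $w$ is in the ball too. By \eqref{eq:sandwich},
\[
4\big(F(\hat w+\tfrac w4)-F(\hat w)\big)\le\Psi(u)+\tfrac14\Delta\le-\tfrac34\Delta'+\tfrac38\Delta.
\]
Thus $F(\hat w+w/4)-F^*\le\frac{13}{16}\Delta'+\frac3{32}\Delta\le\frac{29}{32}\Delta$. \qed

\section{Proof of Lemma \ref{le:sampler}}

Pad with zero rows so that the rows are the leaves of a complete binary tree of height $m\ge1$, where $m=\cO(\log 2n)$. Let $\eta=1/(4m)$. Draw independent vectors $\gamma_i\sim N(0,I_r/r)$, where $r$ is a large constant times $\eta^{-2}\log(4nq/\delta')$. Each node $I$, identified with its set of leaves, stores $B_I=\sum_{i\in I}\gamma_ia_i\tp$. Building the tree costs $\cO(nrd)$, and changing a weight costs $\cO(mrd)$.

For a query $V$, let $W_I=\sum_{i\in I}\|V\tp a_i\|^2$. Call the query \emph{accurate} if $e^{-\eta}W_I\le\|B_IV\|_F^2\le e^\eta W_I$ at every node. For fixed weights and fixed $V$, the chi-square tail bound and a union bound over nodes and columns show that this fails with probability at most $\delta'/q$.

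Define $\hat W_I=2W_I$ at a leaf, and $\hat W_I=2e^{3j\eta}\|B_IV\|_F^2$ at a node of height $j\ge1$. Each such number can be computed in $\cO(rdk)$ operations. For an accurate query, $2W_I\le\hat W_I\le6W_I$. Moreover, the values at the two children of a node $I$ of height $j$ sum to at most $2e^{(3j-2)\eta}W_I\le\hat W_I$.

To answer the query, start at the root and visit both children of every visited internal node with $\hat W_I>1$. Then proceed as follows.
\begin{itemize}
\item At a visited leaf $i$, return $i$ with probability $p_i$.
\item At a visited internal node with $\hat W_I\le1$, release a Poisson number of particles with mean $\hat W_I$. Independently, a particle at a node $I'$ moves to a child $I''$ with probability $\hat W_{I''}/\hat W_{I'}$, and disappears with the remaining probability. Return each leaf $i$ that receives a particle with probability $p_i/(1-e^{-2p_i})$.
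\end{itemize}
Suppose the query is accurate. In the second case every leaf $i\in I$ has $p_i=W_{\{i\}}\le\frac12$, so $p_i\le1-e^{-2p_i}$. By Poisson splitting, the leaves receive independent Poisson counts with means $2p_i$. The answer therefore has exactly the required law.

A node with $\hat W_I>1$ has $\sum_{i\in I}p_i\ge\min\{1,W_I\}>\frac16$. So each level contains at most $6\sum_ip_i$ such nodes. The expected number of particles is also at most $6\sum_ip_i$. This proves the cost bound for accurate queries.

Define the exact sampler to follow this procedure on accurate queries, and to draw from the required law at no cost on all others. For every value of $(\gamma_i)$, each of its answers has the required conditional law. Hence the caller's whole history, including its weights and queries, is independent of $(\gamma_i)$. A union bound shows that all queries are accurate with probability at least $1-\delta'$. On that event the data structure and the exact sampler coincide. \qed

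\section{Proof of Lemma \ref{le:scores}}

We run through the values $\lambda'=\Lambda,\Lambda/2,\dots,\lambda$. At each value we hold a matrix $\tilde A$ with $b=\tO(1+d_\lambda(A))$ rows such that $\tilde M=\tilde A\tp\tilde A+\lambda'I$ satisfies
\begin{equation}\label{eq:spec}
\tfrac12(A\tp A+\lambda'I)\preceq\tilde M\preceq\tfrac32(A\tp A+\lambda'I).
\end{equation}
For $\lambda'=\Lambda$ the empty matrix works. The argument involves $\tO(1)$ random events. Each can be given an arbitrarily small failure probability at a cost logarithmic in its inverse, and we choose these probabilities to sum to $\delta'$. Success means that none of the events fails.

Draw $r=\tO(1)$ independent vectors $y_j=\tilde A\tp\gamma_j+\sqrt{\lambda'}\gamma_j'$, where $\gamma_j$ and $\gamma_j'$ are standard Gaussian vectors. Then $z_j=\tilde M^{-1}y_j\sim N(0,\tilde M^{-1})$. Let $Z=[z_1,\dots,z_r]/\sqrt r$. By the chi-square tail bound, with high probability
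\[
\tfrac34\|a_i\|_{\tilde M^{-1}}\le\|Z\tp a_i\|\le\tfrac54\|a_i\|_{\tilde M^{-1}}\quad\text{for all }i.
\]
We compute vectors $\hat z_j$ with $\|\hat z_j-z_j\|_{\tilde M}\le\frac14$, as described below, and form $\hat Z$ from them in the same way. By Cauchy--Schwarz, the last display holds for $\hat Z$ with constants $\frac12$ and $\frac32$. By \eqref{eq:spec}, the matrix $V=\sqrt6\,\hat Z$ then satisfies
\[
\sigma_i(\lambda')\le\|V\tp a_i\|^2\le27\sigma_i(\lambda').
\]
If $\lambda'=\lambda$, return $V$. Otherwise note that $\sigma_i(\lambda'/2)\le2\sigma_i(\lambda')$. By Theorem~\ref{th:lev}, one query with an $\tO(1)$ multiple of $V$ gives a matrix satisfying \eqref{eq:spec} at $\lambda'/2$. Its sampling probabilities sum to $\tO(d_\lambda(A))$, so a Chernoff bound gives the claimed number of rows.

It remains to compute $\hat z_j$, which is trivial if $b=0$. The function
\[
z\mapsto\tfrac12\|\tilde Az\|^2+\big(\tfrac{\lambda'}2\|z\|^2-y_j\tp z\big)
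\]
has gap $\frac12\|z-z_j\|_{\tilde M}^2$, whose expectation at $z=0$ is $d/2$. Taking the trace of \eqref{eq:spec} on the row space of $\tilde A$ gives $\|\tilde A\|_F^2\le\frac32\Lambda+\frac12b\lambda'$. Split each row $\tilde a$ into $\lceil b\|\tilde a\|^2/\|\tilde A\|_F^2\rceil$ equal rescaled copies. This writes $\frac12\|\tilde Az\|^2$ as an average of at most $2b$ functions, each $(3\Lambda+b\lambda')$-smooth. By Theorem~\ref{th:kat} and Markov's inequality, we obtain $\hat z_j$ with high probability in $\tO(d(b+\sqrt{b\Lambda/\lambda'}))$ operations. Since $1+d_\lambda(A)\le2\Lambda/\lambda$, the cost of the solves and queries is as stated. \qed

\section{Proof of Lemma \ref{le:weights}}\label{app:weights}

We record four facts about the tree, all read off from binary expansions.
\begin{enumerate}
\item[(T1)] The pairs $(s,t)$ with $s\in\cN(t)$ are exactly the endpoints of the dyadic subintervals of $[0,T]$ of lengths $1,2,\dots,T$. Hence $|\cN(t)|\le\ell$, and $\sum_t\sum_{s\in\cN(t)}(c_t-c_s)=\ell(c_T-c_0)$ for every sequence $(c_t)$.
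\item[(T2)] We have $r\in\cA(t)$ if and only if $r\le t<r+2^{j(r)}$. Also $|\cA(t)|\le\ell$.
\item[(T3)] If $\pi(t)\le s\le t$, then iterating $\pi$ from $s$ reaches $\pi(t)$. So $\cA(s)$ is the union of $\cA(\pi(t))$ and a subset of $(\pi(t),s]$.
\item[(T4)] Each $s$ lies in at most $\ell$ of the intervals $(\pi(t),t]$.
\end{enumerate}

\emph{(a) and (b).} Self-concordance is preserved under sums. The penalty in line 9 has second derivative at most $\theta^2h_{\pi,i}$. By induction, $h_{t,i}$ and $\phi_{t,i}''$ are at most $(1+\theta^2)^{|\cA(t)|}\bar L_i\le2\bar L_i$. We next show by induction that
\[
\big|\log\big(\phi_{t,i}''(x_i\tp w_t)/h_{t,i}\big)\big|\le5\theta|\cA(t)|.
\]
The right side is at most $5/12<\log2$, so this proves (a).

The left side is zero if $t=0$ or $i\in Q_t$. Otherwise $\rho_{t,i}<\theta$, and the induction hypothesis gives $\sqrt{\phi_{\pi,i}''(x_i\tp w_\pi)}\,|x_i\tp(w_t-w_\pi)|\le\sqrt2\theta$. By \eqref{eq:curv}, on the segment from $x_i\tp w_\pi$ to $x_i\tp w_t$, the function $\log\phi_{\pi,i}''$ stays within $-2\log(1-\sqrt2\theta)\le4\theta$ of its initial value. So $\phi_{\pi,i}''\in[\frac12h_{\pi,i},2h_{\pi,i}]$ on the segment, which gives (b). The penalty raises the logarithm of the second derivative at $x_i\tp w_t$ by at most $2\theta^2\le\theta$. This completes the induction.

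\emph{(c).} Apply the second bound in \eqref{eq:div} to $\phi_{\pi,i}$ with $z=x_i\tp w_\pi$ and $z'=x_i\tp w_t$. Use $h_{\pi,i}\le2\phi_{\pi,i}''(z)$ and sum over $i$.

\emph{(d).} For $i\notin U_t$ we have $h_{\pi,i}=h_{t,i}\le2\phi_{t,i}''(x_i\tp w_t)$. By \eqref{eq:zeta} and \eqref{eq:div}, the $i$th term of $\Omega_t(w)$ is at most $\sqrt2\theta\,D_{\phi_{t,i}}(x_i\tp w,x_i\tp w_t)$. Finally, $\sqrt2\theta\le\frac14$.

\emph{(e).} Let $i\notin U_t$, and write $h=h_{\pi,i}$. Then $i\notin Q_r$ for all $r\in(\pi,t]$. By (T3), the weight of row $i$ equals $h$ along the tree path from $\pi$ to $s$, and each step of this path changes $\sqrt h\,x_i\tp w_r$ by less than $\theta$. The same holds for the step from $\pi$ to $t$. Hence $\sqrt h\,|x_i\tp(w_s-w_t)|\le(\ell+1)\theta\le\frac16$. By (a), \eqref{eq:zeta} and \eqref{eq:div},
\[
\sqrt h\,|x_i\tp(w-w_s)|\le\sqrt2\big(2D_{\phi_{s,i}}(x_i\tp w,x_i\tp w_s)+1\big).
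\]
Add these two bounds, use $\zeta(y)\le y$, and sum over $i\notin U_t$. \qed

\section{Proof of Lemma \ref{le:error}}

Fix $t$, condition on the history before $S_t$ is drawn, and drop the subscript $t$ from $A$, $M$, $q$ and $\rho$. For $i\notin U_t$ put
\[
\xi_i=\big(\mathbf 1[i\in S_t]/p_i-1\big)\,y_{t,i}/\sqrt{h_{\pi,i}},
\]
and put $\xi_i=0$ for $i\in U_t$. These variables are independent and centered, and $q=M^{-1}A\tp\xi$. In particular $\E_t\tilde e_t=0$.

Let $P=AM^{-1}A\tp$ and $\sigma_i=P_{ii}=\sigma_i(\lambda_t)$. Since $0\preceq P\preceq I$, we have $\sum_iP_{ki}^2\le1$ and $|P_{ki}|\le\sqrt{\sigma_i}$. If $p_i=1$, then $\xi_i=0$. Otherwise $p_i\ge C(\rho_i^2+\sigma_i)$, and Lemma~\ref{le:weights}(b) gives
\begin{equation}\label{eq:xi}
\E_t\xi_i^2\le\frac{4\rho_i^2}{C(\rho_i^2+\sigma_i)},\qquad
\sqrt{\sigma_i}\,|\xi_i|\le\frac{2\rho_i\sqrt{\sigma_i}}{C(\rho_i^2+\sigma_i)}\le\frac1C.
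\end{equation}
Since $\rho_i<1$ for $i\notin U_t$, Lemma~\ref{le:weights}(c) yields
\[
\theta^2\E_t\beta_t=\sum_i\sigma_i\E_t\xi_i^2\le\frac4C\sum_{i\notin U_t}\rho_i^2\le\frac{64}C\cD_t.
\]
This proves \eqref{eq:moments}.

Let $\nu=Aq=P\xi$. By \eqref{eq:xi}, each $\nu_k$ is a sum of independent centered terms of size at most $1/C$, with total variance at most $4/C$. Bernstein's inequality gives
\[
\Pr(\|\nu\|_\infty>\theta/2)\le2n\exp(-C\theta^2/40)\le\frac1{30T}
\]
when $c_0$ is large enough.

If $\|\nu\|_\infty>\theta/2$, then $e_t=0$ and \eqref{eq:absorb} is trivial. Otherwise $e_t=A\tp\nu$, and the last inequality in \eqref{eq:zeta} gives
\[
|\langle e_t,w-w_t\rangle|\le\sum_{i\notin U_t}\frac{|\nu_i|}\theta\cdot\theta|a_i\tp(w-w_t)|\le\Omega_t(w)+\frac{\|\nu\|^2}{\theta^2}.
\]
Now $\theta^2\beta_t=\|\nu\|^2+\lambda_t\|q\|^2$. This proves \eqref{eq:absorb}. It also proves \eqref{eq:norms}, because $\|A\|^2\le\Lambda$ and $\lambda_t\le\Lambda$.

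Line 8 and the third correction give
\begin{equation}\label{eq:incr}
g_t-g_\pi=\nabla\varphi_\pi(w_t)-\nabla\varphi_\pi(w_\pi)+e_t+\tilde e_t.
\end{equation}
Since $\nabla\varphi_t(w_t)=\nabla\varphi_\pi(w_t)$, identity \eqref{eq:g} follows by induction.

Finally, \eqref{eq:xi} gives $\|q\|_M\le\sum_i\sqrt{\sigma_i}|\xi_i|\le n/C$. So $q_t$, $\beta_t$, $e_t$ and $\tilde e_t$ are bounded. Proximal maps are nonexpansive and $\varphi_\pi$ is $\Lambda$-smooth. Hence $v_t$, $w_t$, $g_t$ and $\cD_t$ are bounded by induction on $t$. \qed

\section{Proof of Theorem \ref{th:energy}}

We use facts (T1)--(T4) from Appendix~\ref{app:weights}. Let $u$ be the minimizer of $\Phi$, so that $\frac{\bar\mu}2\|u\|^2\le G$. Put
\[
\cD=\sum_t\cD_t,\qquad\cB=\sum_t\beta_t,\qquad\cV=\sum_t\sum_{s\in\cN(t)}\|v_t-v_s\|^2.
\]
We treat the errors $e_r$ as part of the objective. Define
\[
\Gamma_r(w)=\Omega_r(w)+\langle e_r,w-w_r\rangle,\qquad\Phi_t=\Phi+\sum_{r\in\cA(t)}\Gamma_r.
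\]
By \eqref{eq:absorb},
\begin{equation}\label{eq:Gamma}
-\beta_r\le\Gamma_r\le2\Omega_r+\beta_r,\qquad\Gamma_r(w_r)=0.
\end{equation}
The smooth function $\Phi_t-\psi$ has Bregman divergence $D_t$. By \eqref{eq:g}, its gradient at $w_t$ is $\bar g_t=g_t-\sum_{r\in\cA(t)}\tilde e_r$. We bound
\[
\mathcal R=\sum_{t=1}^T\big[\langle\bar g_t,v_t-u\rangle+\psi(v_t)-\psi(u)\big]
\]
from both sides.

\paragraph{Lower bound.}
Line 4 and the convexity of $\psi$ give
\[
v_t=w_t+K\sum_{s\in\cN(t)}(w_t-w_s),\qquad\psi(v_t)\ge\psi(w_t)+K\sum_{s\in\cN(t)}(\psi(w_t)-\psi(w_s)).
\]
By the definition of $D_t$, it follows that $\mathcal R\ge\Sigma_1+K\Sigma_2$, where
\begin{align*}
\Sigma_1&=\sum_t\big[\Phi_t(w_t)-\Phi_t(u)+D_t(u,w_t)\big],\\
\Sigma_2&=\sum_t\sum_{s\in\cN(t)}\big[\Phi_t(w_t)-\Phi_t(w_s)+D_t(w_s,w_t)\big].
\end{align*}

For $\Sigma_1$, inequality \eqref{eq:Gamma} gives
\[
\Phi_t(w_t)-\Phi_t(u)\ge\Phi(w_t)-\Phi^*-2\sum_{r\in\cA(t)}(\Omega_r(u)+\beta_r).
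\]
By (T2), each $r$ lies in at most $2^{j(r)}\le T$ of the sets $\cA(t)$. The interval $(\pi(r),r]$ contains exactly $2^{j(r)}$ integers. So Lemma~\ref{le:weights}(e), (T4) and $\theta\ell=\frac1{12}$ give
\[
2\sum_r2^{j(r)}\Omega_r(u)\le2\theta\sum_r\sum_{\pi(r)<s\le r}\big(3D_s(u,w_s)+2n\big)\le\sum_s\big(D_s(u,w_s)+n\big).
\]
Therefore
\begin{equation}\label{eq:S1}
\Sigma_1\ge\sum_t(\Phi(w_t)-\Phi^*)-Tn-2T\cB.
\end{equation}

For $\Sigma_2$, let $s\in\cN(t)$, so that $\pi(t)\le s<t$. By (T3), \eqref{eq:Gamma} and Lemma~\ref{le:weights}(d),
\[
\Phi_t(w_s)-\Phi_s(w_s)=\Gamma_t(w_s)-\!\!\sum_{r\in\cA(s)\setminus\cA(\pi(t))}\!\!\Gamma_r(w_s)\le\tfrac12D_t(w_s,w_t)+\sum_{\pi(t)<r\le t}\beta_r.
\]
Sum over all pairs $(s,t)$. By (T1) and (T4),
\[
\Sigma_2\ge\ell\big(\Phi_T(w_T)-\Phi(0)\big)+\tfrac12\sum_t\sum_{s\in\cN(t)}D_t(w_s,w_t)-\ell^2\cB.
\]
Since $\cA(T)=\{T\}$, we have $\Phi_T(w_T)=\Phi(w_T)\ge\Phi^*$. Also $\pi(t)\in\cN(t)$, and $D_t\ge D_{\pi(t)}$ because $\Omega_t$ is convex. Hence
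\begin{equation}\label{eq:S2}
\Sigma_2\ge-\ell G+\tfrac12\cD-\ell^2\cB.
\end{equation}

\paragraph{Upper bound.}
Put $z_t=g_t-g_{t-1}$, so that $z_0=0$. Then
\[
\bar g_t=(2g_{t-1}-g_{t-2})+(z_t-z_{t-1})-\sum_{r\in\cA(t)}\tilde e_r.
\]
Split $\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3$ accordingly, with the $\psi$ terms placed in $\mathcal R_1$.

By the optimality condition of line 3, the $t$th term of $\mathcal R_1$ is at most
\[
\frac{K\bar\mu}2\sum_{s\in\cN(t)}\big(\|v_s-u\|^2-\|v_t-u\|^2-\|v_t-v_s\|^2\big).
\]
So (T1) gives
\begin{equation}\label{eq:R1}
\mathcal R_1\le K\ell G-\frac{K\bar\mu}2\big(\cV+\|v_T-u\|^2\big).
\end{equation}

For $\mathcal R_2$, summation by parts and Young's inequality give
\[
\mathcal R_2=\langle z_T,v_T-u\rangle+\sum_{t<T}\langle z_t,v_t-v_{t+1}\rangle
\le\frac{K\bar\mu}4\big(\cV+\|v_T-u\|^2\big)+\frac1{K\bar\mu}\sum_t\|z_t\|^2.
\]
Let $c_r=g_r-g_{\pi(r)}$. Then $z_t=c_t-\sum_{r\in\cA(t-1)\setminus\cA(t)}c_r$. This expression has $j(t)+1\le\ell$ terms, and by (T2) each $c_r$ occurs for at most two values of $t$. So $\sum_t\|z_t\|^2\le2\ell\sum_r\|c_r\|^2$.

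A convex $\Lambda$-smooth function $\varphi$ satisfies $\|\nabla\varphi(w)-\nabla\varphi(w')\|^2\le2\Lambda D_\varphi(w,w')$. Hence \eqref{eq:incr} and \eqref{eq:norms} give $\|c_r\|^2\le6\Lambda(\cD_r+\beta_r)$. Since $K^2\ge48\ell\Lambda/\bar\mu$,
\begin{equation}\label{eq:R2}
\mathcal R_2\le\frac{K\bar\mu}4\big(\cV+\|v_T-u\|^2\big)+\frac K4(\cD+\cB).
\end{equation}

For $\mathcal R_3$, write
\[
\mathcal R_3=Z-\sum_r\sum_{t:\,r\in\cA(t)}\langle\tilde e_r,v_t-v_r\rangle,\qquad
Z=-\sum_r\sum_{t:\,r\in\cA(t)}\langle\tilde e_r,v_r-u\rangle.
\]
The point $v_r$ is determined before $S_r$ is drawn, so $\E Z=0$ by \eqref{eq:moments}. Let $\cV_r=\sum_{s:\,r\in\cA(s)}\|v_s-v_{\pi(s)}\|^2$. Then $\sum_r\cV_r\le\ell\cV$. If $r\in\cA(t)$, following the tree path from $t$ to $r$ shows that $\|v_t-v_r\|^2\le\ell\cV_r$. By \eqref{eq:norms} and the choice of $\lambda_r$, we have $2^{j(r)}\|\tilde e_r\|\le\theta\sqrt{\Lambda\beta_r}$. Thus
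\begin{equation}\label{eq:R3}
\mathcal R_3-Z\le\theta\sum_r\sqrt{\Lambda\ell\beta_r\cV_r}\le\sqrt{\Lambda\cB\cV}\le\frac{K\bar\mu}4\cV+\frac K4\cB.
\end{equation}

\paragraph{Conclusion.}
Combining \eqref{eq:S1}--\eqref{eq:R3}, we obtain
\[
\sum_t(\Phi(w_t)-\Phi^*)+\frac K4\cD\le2K\ell G+Tn+\Big(2T+K\ell^2+\frac K2\Big)\cB+Z.
\]
By \eqref{eq:params} and $G\ge800n$, we have $2K\ell G+Tn\le TG/400$. The coefficient of $\cB$ is at most $3202K\ell^2$. By Lemma~\ref{le:error}, $\cB$, $\cD$ and $Z$ are bounded, and $\E\cB\le(9216\ell^2/C)\,\E\cD$. For $c_0$ large enough, the $\cB$ term therefore has expectation at most $\frac K8\E\cD$. This leaves
\[
\E\sum_t(\Phi(w_t)-\Phi^*)+\frac K8\E\cD\le\frac{TG}{400}.
\]
Both terms on the left are nonnegative. The first claim follows from the convexity of $\Phi$, and the second from $T=1600K\ell$. \qed

\section{Proof of Theorem \ref{th:inner}}

The idealized run makes at most $2\ell T$ queries, each with at most $d+\tO(1)$ columns, so Lemma~\ref{le:sampler} applies. Let $\mathcal G$ be the event that the data structure agrees with the exact sampler, every call of \textsc{Scores} succeeds, and the third correction is never made. By Lemmas~\ref{le:sampler}, \ref{le:scores} and~\ref{le:error}, $\Pr(\mathcal G)\ge\frac9{10}$. On $\mathcal G$ the actual and idealized runs coincide. We bound the expected cost, counted only on $\mathcal G$.

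Initialization costs $\tO(nd)$. Lines 3 and 4 cost $\tO(d)$ per iteration. For each $r$ we store $w_r$, the sets $Q_r$ and $U_r$ in search trees, and the weights $h_{r,i}$ for $i\in Q_r$. By running through $\cA(t)$, we can then evaluate any $h_{t,i}$, $\phi_{t,i}'$ or $\phi_{t,i}''$ in $\tO(d)$ operations. So line 9 needs no further work.

By Lemma~\ref{le:weights}(c), the probabilities of the query in line 5 sum to at most $16\theta^{-2}\cD_t$. The same number bounds $|Q_t|$. By (T4),
\[
\sum_t|U_t|\le\ell\sum_t|Q_t|=\tO\Big(\sum_t\cD_t\Big),
\]
and forming all the sets $U_t$ costs $\tO(T+\sum_t\cD_t)$. During iteration $t$, the weights in the sampler change from $h_{t-1}$ to $h_\pi$, are set to zero on $U_t$, and finally change to $h_t$. By (T3), all of these changes are confined to $U_t$. They cost $\tO(d|U_t|)$, as does the exact sum in line 8.

We have $A_t\tp A_t\preceq\bar H$ and $\bar\mu/\lambda_t\le\bar\mu T^2/\Lambda=\cO(\ell^3)$. Therefore
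\[
d_{\lambda_t}(A_t)\le\max\{1,\bar\mu/\lambda_t\}\,\bar d=\tO(\bar d),\qquad d_{\lambda_t}(A_t)\le\Lambda/\lambda_t=4^{j(t)}.
\]
Taking the geometric mean of these bounds gives $d_{\lambda_t}(A_t)=\tO(2^{j(t)}\sqrt{\bar d})$. By Lemma~\ref{le:scores}, line 6 costs $\tO(d\,2^{j(t)}\sqrt{\bar d})$. The probabilities in line 7 sum to at most
\[
C\big(16\cD_t+27d_{\lambda_t}(A_t)\big)=\tO\big(\cD_t+2^{j(t)}\sqrt{\bar d}\big),
\]
and each sampled row costs $\tO(d)$.

By (T4), $\sum_t2^{j(t)}\le\ell T$. Together with Theorem~\ref{th:energy}, this bounds the expected cost on $\mathcal G$ by
\[
\tO\Big(d\Big(n+\E\sum_t\cD_t+T\sqrt{\bar d}\Big)\Big)=\tO\Big(d\Big(G+\sqrt{\bar d\Lambda/\bar\mu}\Big)\Big).
\]
Take ten times this bound as the budget. By Markov's inequality, the probability that $\mathcal G$ holds and the budget is exceeded is at most $\frac1{10}$. By Theorem~\ref{th:energy} and Markov's inequality, the idealized run has $\Phi(\bar w)-\Phi^*>G/40$ with probability at most $\frac1{10}$. The actual run therefore succeeds with probability at least $\frac7{10}$. \qed

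\end{document}
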